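# A Decidable Dichotomy for Temporal Logic Trees over Finite Libraries of Game Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal logic tree (TLT) replaces the product of a plant and an automaton by nested set computations on the plant. We determine when this is possible for fully observed discrete-time systems with adversarial uncertainty. Our trees may use Boolean operations, the controlled predecessor, and any finite nonempty library of solvers, where a solver is a finite-mode ω-regular game with target and avoid sets. Given such a library and linear temporal logic (LTL) formulae $\varphi$ and $\psi$, we decide whether one tree lies between their winning sets on every system. If so, we construct it. If not, some $n$-state systems require $\Omega(n)$ nested operations, even when these are chosen adaptively, and this is tight when $\varphi$ implies $\psi$. For $\varphi=\psi$, deterministic solvers with $m$ modes suffice exactly when $\varphi$ has a deterministic transition-based Muller automaton whose strongly connected components have at most $m$ states. Some formulae of length $O(j)$ require a solver with $2^{2^j}$ modes. For reachability and weak-until solvers, the decision takes polynomial time in the size of deterministic parity automata for $\varphi$ and $\psi$.

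## I. Introduction

Reachable and invariant sets can be computed for many plants that have no useful finite abstraction. Gao *et al.* [1] proposed to build LTL controllers from such sets alone, by arranging them in a TLT. Once a collection of set computations is available, two questions arise:

- *exactness*: can the set of states from which $\varphi$ is enforceable be assembled from these computations?
- *approximation*: if not, can one assemble a set that contains those states and from which a weaker formula $\psi$ is enforceable?

We give an algorithm that answers both questions for every finite library of ω-regular game solvers with target and avoid sets, when one tree must serve all controlled transition systems.

### A. Related Work

The controlled TLT of [1] follows the syntax of the formula. Membership in its root is neither necessary nor sufficient for the existence of a correct policy [1, Sec. V-C]. Related decompositions of value functions appear in [2], [3]. In particular, [3] proves an exact two-player rule under a monotonicity assumption and shows that the rule can fail without it.

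Trees of reachability and weak-until computations are formulae of alternating-time temporal logic (ATL) [4]. Syntactic approximations in ATL are given in [5], and particular properties and fragments are separated in [6], [7]. For systems without control, definability of LTL properties has been characterized for universal computation tree logic (CTL) [8], [9] and for CTL with past [10]. It is also known that CTL\* has no finite basis of modalities [11]. To our knowledge, no decision procedure for the controlled problem takes the library of operators as part of its input.

The closest techniques concern a single algorithm or automaton. De Alfaro, Henzinger, and Majumdar [12] test whether a given fixed-point expression solves a game by examining its two one-player versions. Our left and right games adapt the letter games of Henzinger and Piterman [13] and of Boker and Lehtinen [14]. From [14] we also take the conversion of a finite-memory strategy into a system and the idea of counting residuals. Approaching definability through separation follows Place and Zeitoun [15].

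### B. Motivations

First, a counterexample to one decomposition rule says nothing about other trees. A deeper tree could inspect the future behavior of each state, use complements, and pass the results to further solvers. There is no obvious bound on the depth that must be searched.

Second, toolboxes differ. Some offer only reachability, while others solve Büchi games or games on several copies of the plant. A useful answer should say what each toolbox can do.

Finally, TLTs are meant to avoid automaton products. It is natural to ask how much of the automaton can really be avoided.

### C. Contributions

(1) For every finite nonempty library, we decide whether a tree lies between two given winning sets on all systems (Theorem III.1). If it does, the number of solver calls is at most the product of the two automaton sizes. Otherwise, linear depth is necessary on finite systems, and bounded depth also fails on constrained double integrators (Corollary VI.1). The theorem covers alternating specifications as well as LTL.

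(2) We characterize exact trees with deterministic solvers. Measured by the largest number of modes in one call, no such tree improves on solving a suitable deterministic automaton one strongly connected component at a time (Theorem V.1). Even nondeterministic and alternating solvers need doubly exponentially many modes for some LTL formulae (Corollary V.1).

(3) For reachability and weak-until solvers, we give a polynomial-time test on deterministic parity automata (Theorem V.2).

### D. Organization

Section II defines systems and solvers. Section III defines trees and states the dichotomy, and Section IV gives the algorithm. Section V treats LTL control synthesis. Section VI contains examples and Section VII concludes. The lower bound is proved in Appendix A.

## II. Preliminaries

### A. Controlled Transition System

Let $\Sigma=2^{\mathcal{AP}}$ for a finite set $\mathcal{AP}$ of atomic propositions.

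**Definition II.1.** A *system* consists of a set $\mathbb S$ of states, a labelling $L:\mathbb S\to\Sigma$, a nonempty set $\mathbb U(x)$ of inputs at each state $x$, and a nonempty *successor set* $\mathsf{Post}(x,u)\subseteq\mathbb S$ for each $u\in\mathbb U(x)$.

These sets may be infinite. The *controller* chooses inputs and the *environment* chooses successors. Both see the whole history. The controlled predecessor is
$$\mathsf{Pre}(X)=\{x\mid \mathsf{Post}(x,u)\subseteq X\text{ for some }u\in\mathbb U(x)\}.$$

### B. Solvers

**Definition II.2.** A *solver* $\mathsf M=(R,\Gamma,\delta,\mathcal F)$ consists of

- finite nonempty sets $R$ of *modes* and $\Gamma$ of symbols;
- a nonempty family $\delta(r,\gamma)$ of nonempty subsets of $R$, for each $r\in R$ and $\gamma\in\Gamma$;
- a family $\mathcal F$ of subsets of $R\times\Gamma\times R$.

A *run* is an infinite sequence of consecutive transitions $(r,\gamma,r')$. It is *accepting* if the set of transitions occurring infinitely often belongs to $\mathcal F$, and *rejecting* otherwise. The solver is *deterministic* if every $\delta(r,\gamma)$ has the form $\{\{r'\}\}$. A *library* is a finite nonempty set of solvers.

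An *instruction* is a pair $(\gamma,s)$ with $\gamma\in\Gamma$ and $s:R\times R\to\{\mathrm{win},\mathrm{lose},\mathrm{go}\}$. In a *mode step* from $r$ under $(\gamma,s)$, the controller chooses $D\in\delta(r,\gamma)$ and the environment chooses $r'\in D$. If $s(r,r')$ is win or lose, the play stops with that outcome for the controller. Otherwise $(r,\gamma,r')$ is appended to the run. The map $s$ thus encodes target and avoid sets.

**Definition II.3.** A *call* of $\mathsf M$ assigns an instruction to every state. A round of its game starts at a pair $(x,r)$ with a mode step under the instruction of $x$. Unless the play stops, the controller then chooses $u\in\mathbb U(x)$, the environment chooses $x'\in\mathsf{Post}(x,u)$, and the next round starts at $(x',r')$. The controller wins an infinite play if its run is accepting. The *output* $O_r$ is the set of $x$ such that the controller wins from $(x,r)$.

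If $x$ has instruction $(\gamma,s)$, then
$$x\in O_r\iff \exists D\in\delta(r,\gamma)\ \forall r'\in D:\ s(r,r')=\mathrm{win}\ \text{ or }\ \big(s(r,r')=\mathrm{go}\text{ and }x\in\mathsf{Pre}(O_{r'})\big).\tag{1}$$

All games below have Muller winning conditions. Such games are determined [16]. On finite graphs, the winner is computable and has a finite-memory winning strategy [17]. Since the conditions ignore finite prefixes, every position reached under a winning strategy is winning for the same player.

**Example II.1.** Take one mode and one symbol. Use win on $T$, go on $X\setminus T$, and lose elsewhere. If the only run is rejecting, the output is the controlled reachable set $\mathcal R^{\rm c}(X,T)$. For finite successor sets it equals the limit of the iteration in [1, Lemma V.1]. If the run is accepting, the output is the weak-until set $\mathcal W^{\rm c}(X,T)$, and $\mathcal W^{\rm c}(X,\emptyset)$ is the largest robust controlled invariant subset of $X$. We write $\Lambda_0=\{\mathcal R^{\rm c},\mathcal W^{\rm c}\}$.

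With more symbols, one mode also gives Büchi, parity, GR(1), Rabin, and Streett solvers. General solvers are the usual automaton form of nested fixed-point expressions in $\cap$, $\cup$, and $\mathsf{Pre}$ (cf. [18]). □

### C. Specifications

**Definition II.4.** A *specification* $\alpha$ is a solver with $\Gamma=\Sigma$ and an initial mode $p_0$. We write $[\![p]\!]$ for the output at mode $p$ of the call $x\mapsto(L(x),s\equiv\mathrm{go})$, and put $[\![\alpha]\!]=[\![p_0]\!]$.

A deterministic specification is a deterministic automaton with Muller acceptance on transitions. In that case $[\![p]\!]=\mathsf{Win}(K)$, where $K$ is the language accepted from $p$ and $\mathsf{Win}(K)$ is the set of states from which the controller can force the trace into $K$. Every LTL formula can be translated into a deterministic parity automaton in doubly exponential time [19]. We identify formulae with their languages.

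## III. Temporal Logic Trees

### A. Definitions

**Definition III.1.** A *tree over a library $\Lambda$* is a finite expression whose nodes are

- leaves $L^{-1}(a)$ with $a\in\Sigma$;
- intersections, unions, and complements;
- $\mathsf{Pre}$ nodes;
- solver nodes, each naming a solver of $\Lambda$, a mode $r$, and a table that assigns an instruction to each pattern of membership in the children.

The value of a solver node is the output $O_r$ of the resulting call. The *depth* is the largest number of $\mathsf{Pre}$ and solver nodes on a branch. Equal subtrees are counted once.

A tree denotes a set on every system, and we use the same symbol for both. The roots of the controlled TLTs in [1] are trees over $\Lambda_0$.

**Definition III.2.** A tree $\theta$ *fits* $(\alpha,\beta)$ on a system if $[\![\alpha]\!]\subseteq\theta\subseteq[\![\beta]\!]$ there. It is *exact* for $\alpha$ if it fits $(\alpha,\alpha)$ on every system.

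**Problem III.1.** Given $\Lambda$, $\alpha$, and $\beta$, decide whether some tree over $\Lambda$ fits $(\alpha,\beta)$ on every system.

### B. The Dichotomy

Let $d(n)$ be the least depth of a tree over $\Lambda$ that fits $(\alpha,\beta)$ on all systems with at most $n$ states.

**Theorem III.1.** *Let $\Lambda$ be a library, and let $\alpha,\beta$ be specifications with mode sets $P,Q$. Exactly one of the following holds, and Algorithm 1 decides which.*

*(i) Some tree over $\Lambda$ fits $(\alpha,\beta)$ on every system. The algorithm returns one with at most $|P||Q|$ solver nodes and at most $|P||Q|$ $\mathsf{Pre}$ nodes.*

*(ii) There is a constant $c$ such that, for every $k$, some system with at most $c(k+1)$ states has states $x^+\in[\![\alpha]\!]$ and $x^-\notin[\![\beta]\!]$ that belong to exactly the same trees over $\Lambda$ of depth at most $k$. Moreover, $\mathbb S$ is a successor set of every state of this system.*

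*If $[\![\alpha]\!]\subseteq[\![\beta]\!]$ on every system, then $d(n)$ is bounded in case (i) and $d(n)=\Theta(n)$ in case (ii).*

The proof is in Section IV-C.

**Remark III.1.** In case (ii), one system defeats all trees of depth $k$. A procedure that chooses its operations adaptively therefore also needs more than $k$ solver or $\mathsf{Pre}$ operations. The uncontrolled operators $\mathcal R^{\rm m},\mathcal R^{\rm M},\mathcal{RI},\mathcal I$ of [1] do not help. When inputs are treated as nondeterminism, the transition graph of this system is complete, so these operators return Boolean combinations of their arguments. □

## IV. Construction of TLT

Fix $\Lambda$, $\alpha$, and $\beta$, with disjoint mode sets $P,Q$ and initial modes $p_0,q_0$. We seek trees $\theta_{pq}$ with $[\![p]\!]\subseteq\theta_{pq}\subseteq[\![q]\!]$ for as many pairs $(p,q)$ as possible.

### A. Colors and Templates

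Let $P^\circ$ consist of those $p\in P$ with $[\![p]\!]\ne\emptyset$ on some system. Let $Q^\circ$ consist of those $q\in Q$ with $[\![q]\!]\neq\mathbb S$ on some system. A *transversal* of a family of sets is a minimal set that meets all its members.

**Lemma IV.1.** *The sets $P^\circ$ and $Q^\circ$ are computable, and membership in them is witnessed by finite systems.*

*Proof.* Consider the finite game in which, at $p$, the controller chooses a letter $a$ and $D\in\delta(p,a)$, and the environment chooses $p'\in D$. The controller wins if the run is accepting. If $x\in[\![p]\!]$ in some system, it wins by following a winning strategy from $(x,p)$ with arbitrary successors.

Conversely, take a finite-memory winning strategy. Use its reachable pairs of mode and memory as states, labelled by the chosen letters. Give each state one input for each $p'\in D$, leading to the corresponding next pair. The initial state belongs to $[\![p]\!]$.

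For $Q^\circ$, the environment chooses $a$ and a transversal $E$ of $\delta(q,a)$, and the controller chooses $q'\in E$. The environment wins if the run is rejecting. The same argument applies, since the environment's replies to all members of $\delta(q,a)$ contain a transversal. Each state of the witness now has a single input, leading to all next pairs. ∎

Let $Z\subseteq P^\circ\times Q^\circ$ be the set of pairs for which no tree has yet been found.

**Definition IV.1.** A *color* is a triple $v=(a_v,P_v,Q_v)$ with $a_v\in\Sigma$, $P_v\subseteq P^\circ$, $Q_v\subseteq Q^\circ$, and $P_v\times Q_v\subseteq Z$. Let $V$ be the set of colors.

- An *offer at* $p\in P^\circ$ is a pair $(v,D)$ with $D\in\delta(p,a_v)$ and $D\subseteq P_v$. Let $A_p$ be the set of colors of these offers.
- An *offer at* $q\in Q^\circ$ is a pair $(v,E)$, where $E\subseteq Q_v$ is a transversal of $\delta(q,a_v)$. Let $B_q$ be the set of colors of these offers.

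The first moves in Lemma IV.1 give offers with colors $(a,D,\emptyset)$ and $(a,\emptyset,E)$. Hence $A_p$ and $B_q$ are nonempty.

**Definition IV.2.** A *template* $\kappa$ consists of a solver in $\Lambda$ and an instruction $\kappa(v)$ for each color $v$. It defines two finite games.

- *Left game.* At $(p,r)$, the environment makes an offer $(v,D)$ at $p$. A mode step from $r$ to $r'$ is played under $\kappa(v)$. Unless the play stops, the controller chooses $p'\in D$, and play continues at $(p',r')$. The environment wins an infinite play iff the $P$-run, formed by the transitions $(p,a_v,p')$, is accepting and the solver run is rejecting.
- *Right game.* At $(q,r)$, the controller makes an offer $(v,E)$ at $q$. A mode step is played under $\kappa(v)$. Unless the play stops, the environment chooses $q'\in E$, and play continues at $(q',r')$. The controller wins an infinite play iff the $Q$-run is rejecting and the solver run is accepting.

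Let $I(\kappa)$ be the set of left positions won by the controller, and $J(\kappa)$ the set of right positions won by the environment. The template *resolves $(p,q)$ through $r$* if $(p,r)\in I(\kappa)$ and $(q,r)\in J(\kappa)$.

### B. The Algorithm

Suppose $\theta_{pq}$ is defined for all *removed* pairs, that is, for those in $(P^\circ\times Q^\circ)\setminus Z$. Give each state the color $v(x)=(L(x),P(x),Q(x))$, where
$$\begin{aligned}P(x)&=\{p\in P^\circ\mid x\in\mathsf{Pre}(\theta_{pq})\text{ for all }q\text{ with }(p,q)\text{ removed}\},\\ Q(x)&=\{q\in Q^\circ\mid x\notin\mathsf{Pre}(\theta_{pq})\text{ for all }p\text{ with }(p,q)\text{ removed}\}.\end{aligned}\tag{2}$$
No removed pair lies in $P(x)\times Q(x)$, so this is a color.

> **Algorithm 1: Tree Construction**
>
> **Input:** $\Lambda,\alpha,\beta$. **Output:** a tree or NExis.
>
> 1. Set $Z=P^\circ\times Q^\circ$.
> 2. While some template $\kappa$ resolves some $(p,q)\in Z$ through some $r$:
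>    - let $\theta_{pq}$ be the output $O_r$ of the call $x\mapsto\kappa(v(x))$;
>    - remove $(p,q)$ from $Z$, and update $V$ and (2).
> 3. If $p_0\notin P^\circ$, return $\emptyset$. If $q_0\notin Q^\circ$, return $\mathbb S$.
> 4. If $(p_0,q_0)\in Z$, return NExis. Otherwise return $\theta_{p_0q_0}$.

There are finitely many templates and their games are finite. The algorithm is therefore effective, and it stops after at most $|P||Q|$ iterations.

**Lemma IV.2.** *For each call in Algorithm 1, on every system,*
$$(p,r)\in I(\kappa)\ \Rightarrow\ [\![p]\!]\subseteq O_r,\qquad (q,r)\in J(\kappa)\ \Rightarrow\ O_r\subseteq[\![q]\!].$$
*In particular, $[\![p]\!]\subseteq\theta_{pq}\subseteq[\![q]\!]$ for every removed pair.*

*Proof.* We use induction on the iterations. The inclusions for earlier pairs and (2) give
$$x\in\mathsf{Pre}([\![p']\!])\Rightarrow p'\in P(x),\qquad x\notin\mathsf{Pre}([\![q']\!])\Rightarrow q'\in Q(x).\tag{3}$$

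Let $x\in[\![p]\!]$ and $(p,r)\in I(\kappa)$. Take winning controller strategies $\sigma$ for the game of $\alpha$ and $\tau$ for the left game. In each round, $\sigma$ selects a set $D$. The current state $x$ lies in $\mathsf{Pre}([\![p']\!])$ for all $p'\in D$, so $(v(x),D)$ is an offer by (3). The controller passes this offer to $\tau$ and plays the mode step as $\tau$ prescribes. It then passes the choice $p'$ of $\tau$ to $\sigma$ and applies the input of $\sigma$.

A play that stops is won because $\tau$ is winning. In an infinite play, $\sigma$ makes the $P$-run accepting, so $\tau$ makes the solver run accepting. Thus $x\in O_r$.

Now let $x\notin[\![q]\!]$ and $(q,r)\in J(\kappa)$. Take winning environment strategies $\sigma$ for the game of $\beta$ and $\tau$ for the right game. The replies of $\sigma$ to the members of $\delta(q,L(x))$ contain a transversal $E$. Each $q'\in E$ satisfies $x\notin\mathsf{Pre}([\![q']\!])$, so $(v(x),E)$ is an offer. The environment passes it to $\tau$, which plays the mode step and selects $q'\in E$. It then continues $\sigma$ from a choice whose reply is $q'$, and lets $\sigma$ select the successor.

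A play that stops is lost by the controller. In an infinite play the $Q$-run is rejecting, and hence so is the solver run. Thus $x\notin O_r$. ∎

### C. Completeness

The main difficulty is to show that colors retain all the information that any tree could use.

**Lemma IV.3.** *If Algorithm 1 returns NExis, then case (ii) of Theorem III.1 holds.*

The proof is in Appendix A. It stacks layers of bounded size, each containing a winning strategy against every template. A call may distinguish states of the same color at the base of a layer, but it cannot do so at the top. Each operation therefore advances by at most one layer.

*Proof of Theorem III.1.* The two cases exclude each other, since a fitting tree contains $x^+$ and not $x^-$. If the algorithm returns a tree, Lemma IV.2 gives (i), because each removed pair contributes one solver node and at most one $\mathsf{Pre}$ node. Otherwise Lemma IV.3 gives (ii), and hence $d(n)=\Omega(n)$.

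For the upper bound, take the disjoint union of two systems with at most $n$ states each. Write $x\approx_k x'$ if $x$ and $x'$ belong to the same solver-free trees of depth at most $k$. These equivalences become finer with $k$, and they remain constant once two consecutive ones agree. Hence $\mathsf{Pre}$ maps unions of $\approx_{2n}$-classes to such unions.

Suppose $x\approx_{2n}x'$. For each input $u$ at $x$, there is then an input at $x'$ all of whose successors are equivalent to members of $\mathsf{Post}(x,u)$. Strategies can thus be copied, and $[\![\alpha]\!]$ is a union of classes.

Up to equivalence on all systems, the solver-free trees of depth at most $2n$ form a finite Boolean algebra. Take the union of those atoms that meet $[\![\alpha]\!]$ on some system with at most $n$ states. It equals $[\![\alpha]\!]$ on all such systems, so $d(n)\le 2n$. ∎

## V. Control Synthesis via TLT

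In this section $\alpha$ and $\beta$ are deterministic automata for $\varphi$ and $\psi$. Write $pa$ for the successor of $p$ under $a$. An offer is now determined by its color. We have $v\in A_p$ iff $pa_v\in P_v$, and $v\in B_q$ iff $qa_v\in Q_v$.

**Remark V.1.** Winning strategies of the calls yield an online controller for $\psi$. From $\theta_{pq}$, follow the winning strategy of its call, and let the environment's winning strategy in the right game supply the replies in mode steps. Track the state $q$ of the automaton for $\psi$.

While $q'=qL(x)$ lies in $Q(x)$, both strategies are being followed, so the play cannot stop. If this lasts forever, the solver run is accepting and hence so is the $Q$-run. If $q'\notin Q(x)$, then either $q'$ accepts every word, or $x\in\mathsf{Pre}(\theta_{p'q'})$ for a pair removed earlier. In the latter case, apply any input leading into that set and restart there. There are at most $|P||Q|$ restarts. □

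**Lemma V.1.** *Let $(p,r)\in I(\kappa)$, $(q,r)\in J(\kappa)$, and $v\in A_p\cap B_q$. Then some mode step from $r$ under $\kappa(v)$ reaches, without stopping, a mode $r'$ with $(pa_v,r')\in I(\kappa)$ and $(qa_v,r')\in J(\kappa)$.*

*Proof.* Offer $v$ in both games. Take the controller's winning choice in the mode step of the left game, and let $r'$ be the environment's winning reply to it in the right game. A stop would have the same winner in both games, which is impossible. Both plays therefore continue at winning positions. ∎

### A. Exact Trees

The *residuals* of $\varphi$ are the languages $w^{-1}\varphi=\{z\in\Sigma^\omega\mid wz\models\varphi\}$, for $w\in\Sigma^*$. They form a finite graph with edges $K\to a^{-1}K$. Let $\rho(\varphi)$ be the size of its largest strongly connected component (SCC). A residual is *trivial* if it is $\emptyset$ or $\Sigma^\omega$.

**Theorem V.1.** *Let $\varphi$ be an LTL formula, or any ω-regular language, and let $m\ge1$.*

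*(i) If $\varphi$ has an exact tree over $\Lambda$, then some solver in $\Lambda$ has at least $\rho(\varphi)$ modes.*

*(ii) There is an exact tree for $\varphi$ over some library of deterministic solvers with at most $m$ modes each if and only if $\varphi$ has a deterministic transition-based Muller automaton whose SCCs have at most $m$ states each.*

*Proof.* We may assume that $\varphi$ is nontrivial. Suppose it has an exact tree, and run Algorithm 1 on two copies of an automaton for $\varphi$. By Theorem III.1, the pair $(p_0,q_0)$ is removed.

If $(p,q)$ is removed using $\kappa$, then $(pa,qa)$ cannot belong to the final $Z$. Otherwise Lemma V.1, with the color $(a,\{pa\},\{qa\})$, shows that $\kappa$ resolves $(pa,qa)$. So does its restriction to the final colors, since restriction only deletes offers. This contradicts termination. Hence $(p_0w,q_0w)$ is removed whenever $w^{-1}\varphi$ is nontrivial.

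Let $C$ be an SCC of nontrivial residuals. For $K\in C$, let $P_K$ and $Q_K$ be the sets of automaton states with language $K$. Consider the first iteration that removes a pair of $\bigcup_{K\in C}P_K\times Q_K$, and let $\kappa$ be its template. At that moment the whole union lies in $Z$.

Call $r$ a *$K$-mode* if $\kappa$ resolves a pair of $P_K\times Q_K$ through $r$. By Lemma IV.2, a $K$-mode has output $\mathsf{Win}(K)$ on every system. Systems consisting of a single trajectory then show that $r$ determines $K$.

Let $r$ be a $K$-mode and let $K'=a^{-1}K\in C$. Apply Lemma V.1 to the color
$$v_{K,a}=(a,P_{K'},Q_{K'}).$$
It gives a $K'$-mode $r'$. Since $C$ is strongly connected, every $K\in C$ has a mode of its own. This proves (i).

Suppose now that the solvers are deterministic. Then $r'$ is determined by $r$ and $a$. Form an automaton from the $K$-modes of all the components $C$, taken disjointly, together with two sinks for the trivial residuals. Inside $C$, use the transitions $r\xrightarrow{a}r'$. On a letter that leaves $C$, move to any state associated with the new residual. Accept a run that ends in $C$ iff the corresponding solver run is accepting. This is a Muller condition on transitions, and each SCC has at most $m$ states.

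To check the language, consider a suffix $z$ read inside $C$ from a $K$-mode. Its colors $v_{K,a}$ give infinite plays of the left and right games, starting in $I(\kappa)$ and $J(\kappa)$. By determinism, the winning player has no choices in either game, and so wins these plays. The left game shows that the solver accepts if $z\in K$. The right game shows that it rejects if $z\notin K$. The automaton therefore recognizes $\varphi$.

Conversely, take an automaton as in (ii) and process its SCCs from the bottom up. Make each SCC $C$ a solver with $\Gamma=\Sigma$ and the inherited acceptance, redirecting outgoing transitions arbitrarily into $C$. At a state $x$ with label $a$, use the instruction $(a,s)$, where $s(p,\cdot)=\mathrm{go}$ if $pa\in C$. If $pa\notin C$, let $s(p,\cdot)$ be win when $x\in\mathsf{Pre}([\![pa]\!])$ and lose otherwise. The sets $[\![pa]\!]$ needed here already have trees, and the outputs are $O_p=[\![p]\!]$. ∎

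The next formulae use the set-remembering idea of Kupferman and Vardi [20].

**Corollary V.1.** *There are LTL formulae $\varphi_j$ of length $O(j)$ with the following property. If every solver in $\Lambda$ has fewer than $2^{2^j}$ modes, then $\varphi_j$ has no exact tree over $\Lambda$, and $d(n)=\Theta(n)$ for $(\varphi_j,\varphi_j)$.*

*Proof.* Over the propositions $e,b_1,\dots,b_j$, take
$$\varphi_j=\Box\Big(e\to\bigcirc\Big(\neg e\ \mathsf U\ \Big(\neg e\wedge\bigwedge_{i=1}^j\big(b_i\leftrightarrow(\neg e\ \mathsf U\ (e\wedge b_i))\big)\Big)\Big)\Big).$$
Write a letter as a vector $t\in\{0,1\}^j$ if $e$ is false, and as $\hat t$ if $e$ is true. For $T\subseteq\{0,1\}^j$, let the word $w_T$ list the members of $T$. The word $\hat 0\,w_T\,\hat t\,0^\omega$ satisfies $\varphi_j$ iff $t\in T$. Thus the prefixes $\hat0w_T$ have distinct residuals. Reading $0\,\hat 0\,w_{T'}$ leads from the residual for $T$ to that for $T'$. Hence $\rho(\varphi_j)\ge2^{2^j}$, and Theorems V.1 and III.1 apply. ∎

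### B. A Polynomial-Time Test

**Theorem V.2.** *For $\Lambda_0$ and deterministic parity automata, Problem III.1 is decidable in polynomial time. For $\Lambda_0$ and LTL formulae, it is decidable in doubly exponential time.*

*Proof.* The sets $P^\circ$ and $Q^\circ$ are found by emptiness and universality tests. It remains to decide in polynomial time whether some template resolves a given $(p,q)\in Z$. We omit the unique solver mode from the notation.

Compute the least rectangle $I\times J$ containing $(p,q)$ such that
$$(p',q')\in I\times J\ \text{ and }\ (p'a,q'a)\in Z\quad\Longrightarrow\quad(p'a,q'a)\in I\times J.\tag{4}$$
Whenever the premise holds, call the $a$-transitions from $p'$ and $q'$ *contested*. We claim that $(p,q)$ can be resolved iff the contested $P$-transitions contain no accepting cycle or the contested $Q$-transitions contain no rejecting cycle. For parity conditions, both tests take polynomial time.

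Suppose $\kappa$ resolves $(p,q)$. Apply Lemma V.1 to the colors $(a,\{p'a\},\{q'a\})$. It shows that $I(\kappa)\times J(\kappa)$ satisfies (4), and that every contested transition can be offered without stopping. An accepting contested $P$-cycle could be repeated forever in the left game, which excludes $\mathcal R^{\rm c}$. A rejecting contested $Q$-cycle likewise excludes $\mathcal W^{\rm c}$. Hence they do not both exist.

Conversely, put $A=\bigcup_{p'\in I}A_{p'}$ and $B=\bigcup_{q'\in J}B_{q'}$. Use go on $A\cap B$, win on $A\setminus B$, and lose elsewhere. A left play from $I$ either stops with win or follows contested transitions forever. A right play from $J$ either stops with lose or follows contested transitions forever. Thus $\mathcal R^{\rm c}$ resolves $(p,q)$ if there is no accepting contested $P$-cycle, and $\mathcal W^{\rm c}$ does so if there is no rejecting contested $Q$-cycle. ∎

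## VI. Examples

### A. Stabilization and Response

The formula $\Diamond\Box o$, used in [1, Example V.2], has a one-state automaton. All its transitions are contested, and it has both accepting and rejecting cycles. It therefore has no exact tree over $\Lambda_0$, although one co-Büchi call computes its winning set.

The response formula $\varphi=\Box(b\to\Diamond g)$ has the distinct residuals $\varphi$ and $\varphi\wedge\Diamond g$, each reachable from the other. By Theorem V.1(i), no fixed nesting of one-mode solvers computes its winning set on all systems. This includes Büchi, parity, GR(1), Rabin, and Streett solvers on the state space of the plant.

### B. Approximation without an Exact Intermediate Formula

Let $a,b,c$ be distinct letters. Consider the LTL-definable languages
$$\varphi=(ab)^*aa\,c^\omega,\qquad \psi=\Sigma^\omega\setminus(ab)^*b\,c^\omega.$$
The tree $\theta=\mathcal R^{\rm c}\big(\mathbb S,\ L^{-1}(a)\cap\mathsf{Pre}(L^{-1}(c))\big)$ fits $(\varphi,\psi)$ on every system. Under a policy enforcing $\varphi$, the second of two consecutive $a$-states lies in its target. Conversely, from $\theta$ the controller can force the factor $ac$, which guarantees $\psi$.

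However, no ω-regular $\chi$ with $\varphi\subseteq\chi\subseteq\psi$ has an exact tree over one-mode solvers. If $\rho(\chi)=1$, the residuals along $(ab)^\omega$ are eventually constant, and the limit is fixed by both $a$ and $b$. For large $i$, the language $\chi$ then contains both or neither of $(ab)^iaac^\omega$ and $(ab)^ibc^\omega$, a contradiction. Trees can thus give guarantees that cannot be obtained by changing the formula and solving it exactly.

### C. Double Integrator

Consider
$$y_{k+1}=y_k+z_k,\qquad z_{k+1}=z_k+u_k+w_k,\qquad w_k\in[0,1].\tag{5}$$
The input ranges over a compact interval. It is admissible when all successors lie in a working space $\mathbb X$.

**Corollary VI.1.** *In case (ii) of Theorem III.1, no tree over $\Lambda$ fits $(\alpha,\beta)$ on all systems (5) whose working space and labelled regions are finite unions of parallelograms, not necessarily closed.*

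*Proof.* Take the finite system of case (ii) for the depth of the given tree, and list its successor sets as $Y_1,\dots,Y_l$. Partition $[2i,2i+1]$ into $|Y_i|$ intervals, and let $\pi$ map these intervals to the distinct members of $Y_i$.

In the coordinates $\xi=(y,y+z)$, the dynamics are $\xi^+=(\xi_2,\bar u+w)$, with $\bar u=2\xi_2-\xi_1+u$. Let $\mathbb X$ consist of those $\xi$ for which $\pi(\xi_1)$ is defined and $\xi_2\in[2i,2i+1]$ for some successor set $Y_i$ of $\pi(\xi_1)$. Label $\xi$ as $\pi(\xi_2)$.

For a large enough input interval, the admissible inputs at $\xi$ are exactly $\bar u=2i$ with $Y_i$ a successor set of $\pi(\xi_2)$. The map $\xi\mapsto\pi(\xi_2)$ sends the resulting successors onto $Y_i$. Strategies therefore transfer in both directions, and all trees and specifications denote preimages under this map. The map is onto because $\mathbb S$ is a successor set of every state. Preimages of $x^+$ and $x^-$ show that the tree does not fit. ∎

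## VII. Conclusions and Future Work

For every finite library of game solvers with target and avoid sets, we can decide whether one tree fits two specifications on all systems. When none does, the required depth grows at least linearly with the number of states. Exact trees for an LTL formula must contain a solver at least as large as each SCC of its residual graph.

The theorem does not classify trees for a single plant or for systems without uncertainty, since its lower bound uses both players. Its positive case assumes exact set computations. Stochastic uncertainty and the precise complexity of Problem III.1 for general libraries are left for future work.

## Appendix A. Proof of Lemma IV.3

Let $Z$ be the final set of Algorithm 1, and let $V$ be its set of colors. Then $(p_0,q_0)\in Z$, and no template resolves a pair of $Z$. In particular,
$$A_p\cap B_q\ne\emptyset\quad\text{for all }(p,q)\in Z.\tag{6}$$
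Otherwise the template that stops with win on $A_p$ and with lose elsewhere would resolve $(p,q)$.

### Step 1: Terms and families

A *term* is a formula built from states by $\wedge$ and $\vee$, without constants. Write $Y\models t$ if $t$ is true when exactly the states in $Y$ are true. Write $t\le t'$ for implication. Empty conjunctions or disjunctions attached to a term are omitted.

Let $\langle v,t\rangle$ denote a new state with *color* $v$ and label $a_v$. Its successor sets are the minimal sets satisfying $t$, together with the final state space $\mathbb S$. Thus
$$\langle v,t\rangle\in\mathsf{Pre}(Y)\iff Y\models t.$$
These colors are assigned by the construction, and (2) plays no role.

A *family* $\mathbf t=(t_w)_{w\in V}$ consists of terms such that all states in $t_w$ have color $w$. Operations on families are componentwise. Define
$$f_v(\mathbf t)=\bigwedge_{w\in V}t_w\ \vee\ \bigvee_{p\in P_v}\ \bigwedge_{w\in A_p}t_w,\qquad F(\mathbf t)=\big(\langle v,f_v(\mathbf t)\rangle\big)_{v\in V}.$$
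By (6) and $B_q\neq\emptyset$,
$$\bigwedge_{w\in A_p}t_w\le f_v(\mathbf t)\quad(p\in P_v),\qquad f_v(\mathbf t)\le\bigvee_{w\in B_q}t_w\quad(q\in Q_v).\tag{7}$$

Call $\mathbf t$ *positive* if $[\![p]\!]\models t_w$ whenever $w\in A_p$. Call it *negative* if $[\![q]\!]\not\models t_w$ whenever $w\in B_q$. Equation (1) and the definition of offers give the following criterion.

($\ast$) A family of states $(\langle v,t_v\rangle)_v$ is positive if $[\![p]\!]\models t_v$ for all $v$ and $p\in P_v$. It is negative if $[\![q]\!]\not\models t_v$ for all $v$ and $q\in Q_v$.

By (7) and ($\ast$), the maps $\mathbf t\mapsto F(\mathbf t)$ and $\mathbf t\mapsto\mathbf t\vee F(\mathbf t)$ preserve positivity and negativity.

### Step 2: Construction of the system

An *interface* is a pair $(\mathbf x^+,\mathbf x^-)$ of families of states, the first positive and the second negative.

Start with the finite witnesses $e_p\in[\![p]\!]$ and $e_q\notin[\![q]\!]$ from Lemma IV.1. Add the successor set $\mathbb S$ to all their states, which gives the controller no further power. Interface $0$ is
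$$x_v^+=\Big\langle v,\bigvee_{p\in P^\circ}e_p\Big\rangle,\qquad x_v^-=\Big\langle v,\bigwedge_{q\in Q^\circ}e_q\Big\rangle.$$

Layer $i+1$ is built on interface $i$, denoted $(\mathbf x^+,\mathbf x^-)$, and contains interface $i+1$. Put
$$\mathrm{lo}_v=f_v(\mathbf x^+\wedge\mathbf x^-),\quad \mathrm{hi}_v=f_v(\mathbf x^+\vee\mathbf x^-),\quad g_p=\bigwedge_{w\in A_p}x_w^+,\quad h_q=\bigvee_{w\in B_q}x_w^-.$$
Then $[\![p]\!]\models g_p$ and $[\![q]\!]\not\models h_q$. By (7),
$$\mathrm{lo}_v\le\mathrm{hi}_v,\qquad g_p\le\mathrm{hi}_v\quad(p\in P_v),\qquad \mathrm{lo}_v\le h_q\quad(q\in Q_v).\tag{8}$$
The layer has four parts.

*(a) Left gadgets.* For each template $\kappa$ and each left position $(p,r)\notin I(\kappa)$, fix a finite-memory winning strategy of the environment. Its *vertices* are the reachable pairs of position and memory at the start of a round. Its *root* is the initial vertex.

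Suppose the strategy offers $(v,D)$ at a vertex $y$. For $p'\in D$, let $N_{p'}(y)$ be the possibly empty set of vertices that can follow when the controller chooses $p'$. Make $y$ the state
$$y=\Big\langle v,\ \mathrm{lo}_v\vee\bigvee_{p'\in D}\Big(g_{p'}\wedge\bigwedge N_{p'}(y)\Big)\Big\rangle.$$

The root belongs to $[\![p]\!]$. Indeed, in the game of $\alpha$ the controller chooses $D$. After the reply $p'$, it forces the next state into $[\![p']\!]\cup N_{p'}(y)$. The play either reaches a winning position or stays in the gadget forever. In the latter case it follows a play of the fixed strategy, so its $P$-run is accepting.

*(b) Right gadgets.* For each template $\kappa$ and each right position $(q,r)\notin J(\kappa)$, fix a finite-memory winning strategy of the controller. Define vertices and the sets $N_{q'}(z)$ as above. A vertex $z$ with offer $(v,E)$ becomes
$$z=\Big\langle v,\ \mathrm{hi}_v\wedge\bigwedge_{q'\in E}\Big(h_{q'}\vee\bigvee N_{q'}(z)\Big)\Big\rangle.$$

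The root lies outside $[\![q]\!]$. In the game of $\beta$, the environment answers each choice $D$ with some $q'\in D\cap E$. Every successor set contains a state outside $[\![q']\!]$ or a state of $N_{q'}(z)$, and the environment selects it. A play that stays in the gadget has a rejecting $Q$-run.

*(c) Merging.* Let $G_p$ be the conjunction of $g_p$ and all left roots with $P$-mode $p$. Let $H_q$ be the disjunction of $h_q$ and all right roots with $Q$-mode $q$. Put
$$b_v=\mathrm{lo}_v\vee\bigvee_{p\in P_v}G_p,\qquad m_v^+=\langle v,b_v\rangle,\qquad m_v^-=\Big\langle v,\ b_v\wedge\bigwedge_{q\in Q_v}H_q\Big\rangle.$$
We have $[\![p]\!]\models G_p$ and $[\![q]\!]\not\models H_q$. By ($\ast$), the family $\mathbf m^+$ is positive and $\mathbf m^-$ is negative.

*(d) Stabilization.* Let $\nu$ be $|V|$ times the largest number of modes in $\Lambda$. Starting separately from $\mathbf m^+$ and $\mathbf m^-$, apply $\mathbf t\mapsto\mathbf t\vee F(\mathbf t)$ exactly $\nu$ times, and then apply $F$ exactly $\nu$ times. The two resulting families form interface $i+1$.

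The number of states in a layer does not depend on $i$. The system with $k$ layers therefore has at most $c(k+1)$ states, for a constant $c$.

For $W\subseteq V$, write $W\models f_v$ if $W=V$ or $W\supseteq A_p$ for some $p\in P_v$. Say that a set $Y$ *agrees with* $W$ on some colored states if each of them lies in $Y$ exactly when its color lies in $W$. The construction has the following property.

($\ast\ast$) Let $x$ be a state of color $v$ in layer $i+1$. Suppose $Y$ agrees with $W$ on interface $i$. If $x$ comes from (d), suppose that it also agrees with $W$ on the states of the layer built before $x$. Then $x\in\mathsf{Pre}(Y)$ iff $W\models f_v$.

For (a)–(c), the term of $x$ lies between $\mathrm{lo}_v$ and $\mathrm{hi}_v$ by (8), and both bounds have the stated truth value. For (d), the term is $f_v(\mathbf t)$ for a family $\mathbf t$ over earlier states.

### Step 3: A call cannot distinguish $\mathbf m^+$ from $\mathbf m^-$

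Consider a call, with outputs $O_r$, whose instruction on a given layer depends only on the color. Write this instruction as $(\gamma_v,s_v)$. We make no assumption about the outputs on the interface below the layer.

Define a template $\kappa(v)=(\gamma_v,s'_v)$ for the same solver by
$$s'_v(r,r')=\begin{cases}s_v(r,r')&\text{if }s_v(r,r')\ne\mathrm{go},\\ \mathrm{win}&\text{if }s_v(r,r')=\mathrm{go}\text{ and }O_{r'}\models\mathrm{lo}_v,\\ \mathrm{lose}&\text{if }s_v(r,r')=\mathrm{go}\text{ and }O_{r'}\not\models\mathrm{hi}_v,\\ \mathrm{go}&\text{otherwise.}\end{cases}$$
The cases are disjoint by (8). The layer contains the gadgets for $\kappa$, because it contains those of every template.

*Claim 1. If $(p,r)\notin I(\kappa)$, the root of the corresponding left gadget lies outside $O_r$.*

Suppose the controller has a winning strategy for the call from this root. Let the environment play the mode steps according to the strategy of the gadget. Consider a round at a vertex $y$ with offer $(v,D)$, in which the mode changes from $r_1$ to $r_2$.

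The strategy of the gadget is winning, so $s'_v(r_1,r_2)\neq\mathrm{win}$. The controller's strategy is winning, so $s_v(r_1,r_2)\ne\mathrm{lose}$. Hence $s_v(r_1,r_2)=\mathrm{go}$ and $O_{r_2}\not\models\mathrm{lo}_v$.

The controller now selects a successor set $Y\subseteq O_{r_2}$. This set satisfies the term of $y$, and hence $\mathrm{hi}_v$. Therefore $s'_v(r_1,r_2)=\mathrm{go}$. Since $Y\not\models\mathrm{lo}_v$, it contains $N_{p'}(y)$ for some $p'\in D$. The environment treats $p'$ as the controller's choice in the left game and moves to the corresponding vertex.

This gives an infinite play with a rejecting solver run, a contradiction.

*Claim 2. If $(q,r)\notin J(\kappa)$, the root of the corresponding right gadget lies in $O_r$.*

Let the controller play the mode steps according to the strategy of the gadget. Consider a round at a vertex $z$ with offer $(v,E)$, in which the mode changes from $r_1$ to $r_2$. Then $s'_v(r_1,r_2)\ne\mathrm{lose}$, which leaves three cases.

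- If $s_v(r_1,r_2)=\mathrm{win}$, the controller has won.
- If $s_v(r_1,r_2)=\mathrm{go}$ and $s'_v(r_1,r_2)=\mathrm{win}$, then $O_{r_2}$ satisfies $\mathrm{lo}_v$ and hence the term of $z$. The controller forces the next state into $O_{r_2}$ and wins.
- If $s'_v(r_1,r_2)=\mathrm{go}$, then $O_{r_2}\models\mathrm{hi}_v$. For $q'\in E$, let $z_{q'}$ be the next vertex when the environment chooses $q'$. The set $O_{r_2}\cup\{z_{q'}\mid q'\in E\}$ satisfies the term of $z$. The controller forces the next state into this set. It then either wins from $O_{r_2}$ or continues in the gadget.

A play that continues in the gadget forever has an accepting solver run. This proves Claim 2.

Now let $(p,q)\in Z$, and let $r$ be any mode. Since $\kappa$ does not resolve $(p,q)$, one of the claims applies. Thus
$$O_r\models G_p\quad\Longrightarrow\quad O_r\models H_q.$$
We also have $\mathrm{lo}_v\le H_q$ for $q\in Q_v$, and $P_v\times Q_v\subseteq Z$. It follows that the terms of $m_v^+$ and $m_v^-$ have the same truth value in every $O_r$. The two states also have the same instruction. By (1),
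$$m_v^+\in O_r\iff m_v^-\in O_r\qquad\text{for all }v\text{ and }r.\tag{9}$$

### Step 4: Induction on depth

Call a set *$i$-uniform* if it agrees with one set of colors on interface $i$ and on all layers after it. We show that, for $i\le k$, every tree of depth at most $i$ is $i$-uniform.

Leaves are $0$-uniform. Boolean operations preserve $i$-uniformity, and an $i$-uniform set is $(i+1)$-uniform. By ($\ast\ast$), $\mathsf{Pre}$ maps $i$-uniform sets to $(i+1)$-uniform sets.

It remains to treat a solver node with $i$-uniform children. On the layers after interface $i$, its instruction depends only on the color. For a family $\mathbf t$, put
$$\mathrm{val}(\mathbf t)=\{(w,r)\in V\times R\mid O_r\models t_w\}.$$
Define a map $\Phi$ on subsets $U\subseteq V\times R$ as follows. A pair $(v,r)$ belongs to $\Phi(U)$ iff the right side of (1) holds for the instruction of color $v$, with "$x\in\mathsf{Pre}(O_{r'})$" replaced by
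$$\{w\mid(w,r')\in U\}\models f_v.$$
This map is monotone, and $\mathrm{val}(F(\mathbf t))=\Phi(\mathrm{val}(\mathbf t))$ on these layers.

In layer $i+1$, equation (9) gives $\mathrm{val}(\mathbf m^+)=\mathrm{val}(\mathbf m^-)$. The two iterations in (d) therefore have the same values throughout. Their first $\nu$ steps apply $U\mapsto U\cup\Phi(U)$. Since $\nu\geq|V\times R|$, they reach a set with $\Phi(U)\subseteq U$. The next $\nu$ steps form a decreasing sequence and reach a fixed point $U^*$.

Thus, on interface $i+1$, each $O_r$ agrees with $\{w\mid(w,r)\in U^*\}$. This agreement extends to all later states in their order of construction, by ($\ast\ast$), (1), and $\Phi(U^*)=U^*$. Each $O_r$ is therefore $(i+1)$-uniform, which completes the induction.

Finally, use (6) to choose $v\in A_{p_0}\cap B_{q_0}$. The states $x_v^+$ and $x_v^-$ of interface $k$ have the same color, so they belong to the same trees of depth at most $k$. By positivity and negativity, $x_v^+\in[\![\alpha]\!]$ and $x_v^-\notin[\![\beta]\!]$. ∎

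## References

[1] Y. Gao, A. Abate, F. J. Jiang, M. Giacobbe, L. Xie, and K. H. Johansson, "Temporal logic trees for model checking and control synthesis of uncertain discrete-time systems," arXiv:2007.02271, 2020.

[2] O. So, W. Sharpless, S. Herbert, and C. Fan, "Value functions for temporal logic: Optimal policies and safety filters," arXiv:2605.01051, 2026.

[3] D. Hirsch, W. Sharpless, and S. Herbert, "Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability," arXiv:2608.27654, 2026.

[4] R. Alur, T. A. Henzinger, and O. Kupferman, "Alternating-time temporal logic," *J. ACM*, vol. 49, 2002.

[5] A. Harding, M. Ryan, and P.-Y. Schobbens, "Approximating ATL\* in ATL," in *Proc. VMCAI*, 2002.

[6] F. Laroussinie, N. Markey, and G. Oreiby, "On the expressiveness and complexity of ATL," *Log. Methods Comput. Sci.*, vol. 4, 2008.

[7] J. Newman and B. Plummer, "Positional properties in temporal logic," in *Proc. CONCUR*, 2026, arXiv:2604.25628.

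[8] M. Maidl, "The common fragment of CTL and LTL," in *Proc. FOCS*, 2000.

[9] M. Bojańczyk, "The common fragment of ACTL and LTL," in *Proc. FoSSaCS*, 2008.

[10] M. Benerecetti, D. Della Monica, A. Matteo, F. Mogavero, and G. Puppis, "Deciding the common fragment of CTL with past and LTL," in *Proc. MFCS*, 2026, arXiv:2606.30405.

[11] A. Rabinovich and S. Maoz, "An infinite hierarchy of temporal logics over branching time," *Inf. Comput.*, vol. 171, 2001.

[12] L. de Alfaro, T. A. Henzinger, and R. Majumdar, "From verification to control: Dynamic programs for omega-regular objectives," in *Proc. LICS*, 2001.

[13] T. A. Henzinger and N. Piterman, "Solving games without determinization," in *Proc. CSL*, 2006.

[14] U. Boker and K. Lehtinen, "Good for games automata: From nondeterminism to alternation," in *Proc. CONCUR*, 2019, arXiv:1906.11624.

[15] T. Place and M. Zeitoun, "Separating regular languages with first-order logic," *Log. Methods Comput. Sci.*, vol. 12, 2016.

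[16] D. A. Martin, "Borel determinacy," *Ann. of Math.*, vol. 102, 1975.

[17] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.*, vol. 138, 1969.

[18] T. Wilke, "Alternating tree automata, parity games, and modal μ-calculus," *Bull. Belg. Math. Soc.*, vol. 8, 2001.

[19] N. Piterman, "From nondeterministic Büchi and Streett automata to deterministic parity automata," *Log. Methods Comput. Sci.*, vol. 3, 2007.

[20] O. Kupferman and M. Y. Vardi, "From linear time to branching time," *ACM Trans. Comput. Log.*, vol. 6, 2005.
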